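\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bE}{\overline{\mathcal{E}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Optimal bail-out dividend barriers in polynomial time\\ under spectrally positive phase-type Markov additive models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper addresses the computation of the optimal barriers in De Finetti's dividend problem with capital injection under spectrally positive Markov additive models. Suppose that the upward jumps and the costs of regime changes are of phase type, and that all parameters are rational. We compute the barriers and the value function to $k$ binary digits in time polynomial in $k$ and in the binary length of the model. The cost is thus polynomial in the number of regimes and only polylogarithmic in the switching and discount rates. The same holds for the dividend problem with ruin under a regime-switching Brownian motion with positive drifts. We first solve an auxiliary penalized problem on an exponentially large lattice, using the monotonicity of its solution to store each Newton iterate as a short list of thresholds. A quantitative non-degeneracy estimate then locates the barriers. In contrast, when the switching costs are constants written in binary, finding the barriers to within $1/4$ is \#P-hard.
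\end{abstract}

\section{Introduction}

De Finetti's dividend problem asks how a company should distribute its surplus. In the version with capital injection, the shareholders must also cover every deficit at a proportional cost. For a single spectrally one-sided L\'evy process the answer is complete. The surplus is reflected at zero and at an upper barrier, and the barrier solves one scalar equation in the scale function; see \cite{APP,ASW,BKY}.

With regime switching there is one barrier for each regime, and these barriers depend on one another. Jiang and Pistorius \cite{JP} proved that a modulated barrier strategy is optimal in the problem with ruin, for Brownian motions with positive drifts. Capital injection was treated in \cite{NPY} for spectrally negative models with bounded dividend rates, by Wang, Yan and Yu \cite{WYY} for spectrally positive models with a cost at each regime change, and in \cite{MNPY} for two-sided jumps. Noba \cite{Noba} allows a general modulating process. He characterizes the optimal barriers for periodic dividends by Laplace transforms of hitting times, and leaves the computation of these transforms open.

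Much less is known about how to find the barriers. The smooth-fit equations change with the ordering of the barriers, which is unknown, and for this reason \cite{JP} regards the direct approach as apparently intractable when there are many regimes. The alternative in \cite{JP,NPY,WYY,MNPY} is to iterate a contraction that accounts for one regime change at a time. The number of iterations can be proportional to the switching rate (Remark \ref{rem:slow}), which is exponential in the number of its digits. A uniform grid that resolves $k$ digits of a barrier has at least of order $2^k$ points. To our knowledge, no polynomial-time method was available when the number of regimes is part of the input.

The present paper gives such a method. For the model of \cite{WYY} with phase-type jumps and switching costs, and for the positive-drift model of \cite{JP}, we compute all barriers to $k$ digits in time polynomial in $k$ and in the length of the rational input (Theorem \ref{thm:main}). We assume nothing about the ordering of the barriers, the structure of the generator or the separation of time scales. Some restriction on the switching costs is needed, since with constant costs the problem is \#P-hard (Theorem \ref{thm:hard}). These are statements about worst-case complexity, and we do not optimize the degree of the polynomial.

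Our method starts from the obstacle problem for the derivative of the value function, a link that goes back to \cite{KS}; see \cite{DE} for the boundary condition in the case of ruin. We penalize it and follow the solution by Newton steps. Related penalties and policy iterations appear in \cite{Dong,CFL}, supremum-norm estimates for Newton's method in \cite{CMTV}, and path following for M-matrices in \cite{Vladu}. However, a small number of Newton steps is not enough here, because each step has exponentially many unknowns and cannot even be written down. The main point is that the penalized solution is monotone in the surplus, while a Newton step tolerates a coarse rounding of its starting point. Every iterate can therefore be replaced by polynomially many thresholds, after which the next system can be solved at any chosen site by cyclic reduction \cite{BGN}. For comparison, termination probabilities of uncontrolled quasi-birth-and-death chains can be approximated in polynomial time \cite{SEY}, while the algorithm of \cite{BBEK} for their controlled counterparts takes exponential time. Our hardness proof encodes subset sums in costs, as is done for Markov chains with a budget in \cite{HK}.

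Section \ref{sec:model} formulates the two dividend problems, states the main theorems and collects a priori estimates. Section \ref{sec:aux} solves the auxiliary lattice problem. Section \ref{sec:opt} recovers the barriers from its solution and proves both main theorems.

\section{Problem Formulation under the Phase-type Markov Additive Process}\label{sec:model}

\subsection{Problem Formulation}

Let $Y$ be a Markov chain on a finite set $\cE$ with transition rates $\lambda_{ij}$. While $Y=i$, the risk process $X$ evolves as a L\'evy process $X^i$ with linear drift $d_i$, Gaussian coefficient $\sigma_i$, and upward jumps that arrive at rate $\beta_i\ge0$ and are distributed as $\Theta^i$. When $Y$ moves from $i$ to $j$, the process $X$ jumps by an independent copy of $J_{ij}\le 0$. All these ingredients are independent, and all jumps have finite means. We assume that no regime is absorbing. This loses nothing, as an absorbing regime can be split into two copies that switch into each other at no cost. The discount rates are $\delta_i>0$, and $\Gamma_t:=\int_0^t\delta_{Y_s}\dd s$. We consider two problems.

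\medskip
\noindent\textbf{(B) The bail-out problem.} For each $i$, either $\sigma_i>0$ or $d_i<0<\beta_i$, so that $X^i$ does not have monotone paths. Given $\phi>1$, let
\[
V(x,i):=\sup_{D,R}\E_{x,i}\Big[\int_{[0,\infty)}e^{-\Gamma_t}(\dd D_t-\phi\,\dd R_t)\Big].
\]
Here $D$ and $R$ are adapted, non-decreasing and c\`adl\`ag, $D_{0-}=R_{0-}=0$, the discounted injections are finite, and $X-D+R\ge0$.

\medskip
\noindent\textbf{(R) The ruin problem.} There are no jumps, and $\sigma_i>0$ and $d_i>0$ for each $i$. Let
\[
V(x,i):=\sup_{D}\E_{x,i}\Big[\int_{[0,\tau^D]}e^{-\Gamma_t}\dd D_t\Big],
\]
where no payment exceeds the current surplus and $\tau^D$ is the first time that $X-D$ hits zero.

\medskip
In both problems the discounted generator is
\begin{align*}
\cG f(x,i):={}&\tfrac12\sigma_i^2f''(x,i)+d_if'(x,i)+\beta_i\E\big[f(x+\Theta^i,i)-f(x,i)\big]\\
&+\sum_{j\ne i}\lambda_{ij}\E\big[f(x+J_{ij},j)-f(x,i)\big]-\delta_if(x,i).
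\end{align*}
We use the following known facts. For (B) they are Theorem 2.1 of \cite{WYY} and its proof, together with Lemmas 3.2, 3.3, 3.6 and 4.1 there. For (R) they are Theorem 3.1 and Propositions 2.1 and 4.3 of \cite{JP}. The numbering is that of the arXiv versions.

\begin{prop}\label{prop:known}
In both problems there is $\mathbf b^*\in(0,\infty)^{\cE}$ such that it is optimal to pay out all surplus above $b^*_{Y_t}$ and, in {\rm(B)}, to reflect the surplus at zero. For each $i\in\cE$ the following hold.
\begin{enumerate}
\item[(i)] $V(\cdot,i)$ is concave and $C^1$ on $[0,\infty)$, it is $C^2$ on $(0,\infty)$ if $\sigma_i>0$, and $V'(\cdot,i)=1$ on $[b_i^*,\infty)$.
\item[(ii)] $\cG V(\cdot,i)=0$ on $(0,b_i^*]$, and $\cG V(\cdot,i)\le0$ on $(b_i^*,\infty)$.
\item[(iii)] In {\rm(B)}, $V'(x,i)=\phi$ for $x\le0$. With $\underline\delta:=\min_{j\in\cE}\delta_j$,
\[
|V(x,i)-x|\le\phi\int_0^\infty\underline\delta e^{-\underline\delta t}\,\E_{0,i}\Big[\sup_{s\le t}|X_s|\Big]\dd t,\qquad x\ge0.
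\]
\item[(iv)] In {\rm(R)}, $V(0,i)=0$ and $0\le V(x,i)-x\le\max_j(d_j/\sigma_j^2)/\min_j(\delta_j/\sigma_j^2)$.
\end{enumerate}
\end{prop}

A law is of \emph{phase type} if it is the law of the absorption time of a finite Markov chain whose other states, the phases, are transient. An atom at zero is allowed. We call the model a \emph{rational phase-type model} if all $\Theta^i$ and $-J_{ij}$ are of phase type, and if their representations and the numbers $\sigma_i^2,d_i,\beta_i,\lambda_{ij},\delta_i,\phi$ are rational. Rational numbers are written in binary, and time means the number of bit operations of a deterministic algorithm.

Our two main results follow. Their proofs are completed in Section \ref{sec:opt}.

\begin{thm}\label{thm:main}
Let a rational phase-type model of problem {\rm(B)} or {\rm(R)} and a rational $x_0\ge0$ be given, with total binary length $S$. For any integer $k\ge1$, the numbers $b_i^*$ and $V(x_0,i)$, $i\in\cE$, can be computed with error at most $2^{-k}$ in time polynomial in $S+k$.
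\end{thm}

\begin{thm}\label{thm:hard}
In problem {\rm(B)} with rational parameters, let the switching costs $-J_{ij}$ be constant non-negative integers written in binary. Then computing $\mathbf b^*$ with error at most $1/4$ in each coordinate is \#P-hard under polynomial-time Turing reductions. This holds even if all $\delta_i=1$ and all $X^i$ have the same law, a negative drift plus exponential jumps.
\end{thm}

\subsection{Some preliminaries of the marginal value function}

Put $w:=V'$. On $[b_i^*,\infty)$ the function $\cG V(\cdot,i)$ is an affine function plus $\sum_{j\ne i}\lambda_{ij}\E[V(\cdot+J_{ij},j)]$, so it is concave and Lipschitz there. Being non-positive and zero at $b_i^*$, it is non-increasing. Solving the expression for $\cG V$ for the highest derivative of $V(\cdot,i)$ that occurs in it shows that this derivative is locally Lipschitz. We may therefore differentiate, and obtain
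\begin{equation}\label{eq:Gw}
\cG w(\cdot,i)=0\ \text{ a.e.\ on }(0,b_i^*),\qquad \cG w(\cdot,i)\le0\ \text{ a.e.\ on }(0,\infty).
\end{equation}
This does not use the phase-type assumption.

From now until the proof of Theorem \ref{thm:hard}, the model is a rational phase-type model. The letter $K$ denotes a number $2^{P(S)}$, where $P$ is a polynomial that does not depend on the model and may change from line to line. In particular, $K$ never depends on a mesh or an accuracy. A condition such as $h\le1/K$ is imposed for a suitable $K$. The absolute values of all non-zero parameters, and $\phi-1$, lie in $[1/K,K]$.

We remove the jumps by the usual fluid embedding \cite{Asm}. Let $\bE$ consist of $\cE$, the phases of all $\Theta^i$ (\emph{up-phases}) and the phases of all $-J_{ij}$ (\emph{down-phases}), and let $n:=|\bE|$. Let $Q=(q_{jl})$ generate the chain on $\bE$ that runs through the phases of each jump before it enters the regime following that jump. Put $a_i:=\sigma_i^2/2$ for $i\in\cE$. For a phase $j$, put $a_j=\delta_j=0$ and $b_j^*=\infty$, with $d_j=1$ for an up-phase and $d_j=-1$ for a down-phase. If the phase $j$ leads to the regime $i$ after the time $\Theta_j$, define
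\[
V(x,j):=\E[V(x+d_j\Theta_j,i)],\qquad w(x,j):=V'(x,j).
\]
Then $V(\cdot,j)$ is concave. Consider the differential operator
\[
\cL f(x,j):=a_jf''(x,j)+d_jf'(x,j)+\sum_{l\in\bE}q_{jl}f(x,l)-\delta_jf(x,j).
\]
In a regime, $\cL V=\cG V$. In a phase, the backward equation for $\Theta_j$ gives $\cL V=0$. Hence, for every $j\in\bE$,
\begin{equation}\label{eq:Lw}
\cL w(\cdot,j)=0\ \text{ a.e.\ on }(0,b_j^*),\qquad \cL w(\cdot,j)\le0\ \text{ a.e.\ on }(0,\infty).
\end{equation}
We write $\|\cdot\|$ for the maximum norm and its operator norm, and $\Delta:=\mathrm{diag}(\delta_j)$. Every state leads to a regime, so $\Delta-Q$ has a non-negative inverse. Cramer's rule gives $\|(\Delta-Q)^{-1}\|\le K$ and $\E[\Theta_j]\le K$.

\begin{lem}\label{lem:apriori}
For $j\in\bE$ the following hold on $(0,\infty)$.
\begin{enumerate}
\item[(i)] $w(\cdot,j)$ is non-increasing, and $1\le w(x,j)\le\min\{K,1+K/x\}$.
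\item[(ii)] $|w'(\cdot,j)|\le K$ a.e., and $|w''(\cdot,j)|\le K$ a.e.\ if $a_j>0$.
\item[(iii)] In {\rm(B)}, $w(0,j)=\phi$ unless $j$ is an up-phase. In {\rm(R)}, $w'(0+,j)\le-1/K$, and $|w'''(\cdot,j)|\le K$ on $(0,\min_lb_l^*)$.
\item[(iv)] $b_j^*\ge1/K$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $\E_{0,i}[\sup_{s\le t}|X_s|]\le K(1+t)$, Proposition \ref{prop:known} gives $|V(x,j)-x|\le K$ for $x\ge0$, first in the regimes and then in the phases. By concavity, $x(w(x,j)-1)\le V(x,j)-V(0,j)-x\le K$. In (B) we have $w\le\phi$. In (R), the equation $\cL V=0$ below $b_j^*$ and the bound $w\ge1$ give $|w'(\cdot,j)|\le Kw(\cdot,j)$ on $(0,1)$. Thus $w(x,j)\ge w(0,j)e^{-Kx}$ there, and $V(1,j)\le K$ forces $w(0,j)\le K$. This proves (i).

Above $b_j^*$ the derivatives of $w(\cdot,j)$ vanish, and below $b_j^*$ we can use \eqref{eq:Lw}. Hence $|a_jw''+d_jw'|\le K$ a.e. If $a_j=0$, then $d_j\ne0$ and (ii) follows. If $a_j>0$, the function $a_jw'+d_jw$ is $K$-Lipschitz, and its integral over any unit interval is at most $K$ in absolute value. It is therefore bounded by $K$, which gives (ii).

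The first claim of (iii) follows from Proposition \ref{prop:known}(iii). In (R), letting $x\downarrow0$ in $\cL V=0$ gives $a_jw'(0+,j)=-d_jw(0,j)\le-d_j$. Differentiating \eqref{eq:Lw} once more bounds $w'''$. Finally, between $0$ and $b_j^*$ the function $w$ changes by $\phi-1$ in (B), and $w'$ changes by at least $1/K$ in (R). So (iv) follows from (ii).
\end{proof}

We also recall some facts from \cite[Chapter 6]{BP}. By an \emph{M-matrix} we mean an invertible matrix $M$ with non-positive off-diagonal entries and $M^{-1}\ge0$. Given the sign condition, it suffices that $My>0$ or $M^{\top}y>0$ for some $y>0$. Principal submatrices of $M$, its Schur complements, and its sums with non-negative diagonal matrices are again M-matrices. Their inverses are bounded entrywise by the corresponding entries of $M^{-1}$. Applying this to the principal submatrix on $\{u<0\}$ yields the maximum principle:
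\begin{equation}\label{eq:MP}
\text{if at each index either $u\ge0$ or $Mu\ge0$, then $u\ge0$.}
\end{equation}

\section{Auxiliary Lattice Problem with A Power Penalty}\label{sec:aux}

In this section we approximate $w$ uniformly. Let $h\le1/K$ be a power of two, and let $L:=2h^{-4}-1$. The \emph{sites} are the pairs $(\ell,j)$ with $1\le\ell\le L$ and $j\in\bE$. Define non-negative rates by
\[
\alpha_j^{\pm}:=\frac{a_j}{h^2}\pm\frac{d_j}{2h}\quad\text{if }a_j>0,\qquad
\alpha_j^{\pm}:=\frac{\max\{\pm d_j,0\}}{h}\quad\text{if }a_j=0,
\]
and let
\begin{align*}
\cL_hu(\ell,j):={}&\alpha_j^+\big(u(\ell+1,j)-u(\ell,j)\big)+\alpha_j^-\big(u(\ell-1,j)-u(\ell,j)\big)\\
&+\sum_lq_{jl}u(\ell,l)-\delta_ju(\ell,j).
\end{align*}
Unless stated otherwise, a function on the sites is given the boundary values
\begin{equation}\label{eq:bc}
u(L+1,j)=1,\qquad
u(0,j)=\begin{cases}\phi&\text{in (B)},\\ (\alpha_j^+/\alpha_j^-)\,u(1,j)&\text{in (R)}.\end{cases}
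\end{equation}
Then $-\cL_hu=Au-g$, where the matrix $A$ has non-positive off-diagonal entries and $g\ge0$ is supported on the levels $1$ and $L$. We regard $\delta$ as a vector on the sites. Products, powers and logarithms of vectors are taken entrywise. Since $\phi>1$ in (B) and $\alpha_j^+>\alpha_j^-$ in (R),
\begin{equation}\label{eq:sub}
A\one\le g+\delta.
\end{equation}
In (R), put $Z(\ell,j):=h\sum_{\ell'=1}^{\ell}u(\ell',j)$ for $0\le\ell\le L+1$. The lower boundary condition makes the following sum telescope, whatever the value of $u(L+1,\cdot)$:
\begin{equation}\label{eq:sum}
h\sum_{\ell'=1}^{\ell}\cL_hu(\ell',j)=\cL_hZ(\ell,j),\qquad1\le\ell\le L.
\end{equation}

\begin{lem}\label{lem:mono}
Let $u$ have any boundary values with $u(0,\cdot)\ge u(1,\cdot)$ and $u(L,\cdot)\ge u(L+1,\cdot)$. Suppose that $-\cL_hu(\ell,j)=F_j(u(\ell,j))$ at all sites, where each $F_j$ is non-increasing. Then each $u(\cdot,j)$ is non-increasing.
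\end{lem}

\begin{proof}
Let $M$ be the matrix of $-\cL_h$ on the levels $1,\dots,L-1$ with zero boundary values. It maps the level-independent positive vector $(\Delta-Q)^{-1}\one$ to a vector that is at least $\one$, so it is an M-matrix. Put $y(\ell,j):=u(\ell,j)-u(\ell+1,j)$. Where $y<0$ we have $-\cL_hy=F_j(u(\ell,j))-F_j(u(\ell+1,j))\ge0$. As $y\ge0$ on the levels $0$ and $L$, also $My\ge0$ there. Now apply \eqref{eq:MP}.
\end{proof}

\begin{lem}\label{lem:A}
$A$ is an M-matrix, and $\chi:=A^{-1}\one$ satisfies $\|A^{-1}\|=\|\chi\|\le K$.
\end{lem}

\begin{proof}
In (B), the level-independent vector $y=(\Delta-Q)^{-1}\one$ satisfies $Ay\ge\one$, which proves both claims.

In (R), take $\ell=L$ and $u(L+1,\cdot)=0$ in \eqref{eq:sum}. This shows that the level-independent vector $y=((\Delta-Q)^{\top})^{-1}\one>0$ satisfies $A^{\top}y\ge\one$. So $A$ is an M-matrix and $\chi\ge0$. Give $\chi$ the lower boundary value in \eqref{eq:bc} and the upper boundary value zero. By Lemma \ref{lem:mono} it is non-increasing in $\ell$, so we only need to bound $\chi(1,j)$.

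By \eqref{eq:sum}, the partial sums $Z$ of $\chi$ satisfy $-\cL_hZ=\ell h$, with $Z(0,\cdot)=0$ and $Z(L+1,\cdot)=Z(L,\cdot)$. For $\rho:=(1+\theta h)^{-1}$ we have
\[
\cL_h\rho^{\ell}=\rho^{\ell}\big[\rho\theta(\theta h^2\alpha_j^--d_j)-\delta_j\big].
\]
This is non-negative for a suitable $\theta\le K$ and all $h\le1/K$. Let $c:=\max_jd_j/\delta_j$ and $\psi(\ell):=(\ell h+c(1-\rho^\ell))/\underline\delta$. Then $-\cL_h\psi\ge\ell h$, $\psi(0)=0$, and $\psi$ increases. At a negative minimum of $\psi-Z$ over the sites we would have $-\cL_h(\psi-Z)<0$, which is impossible. Hence $\chi(1,j)=Z(1,j)/h\le\psi(1)/h\le(1+c\theta)/\underline\delta$.
\end{proof}

To compare the lattice with the original problem, define
\[
W(\ell,j):=w(\ell h,j)\quad\text{in (B)},\qquad W(\ell,j):=\frac1h\int_{(\ell-1)h}^{\ell h}w(x,j)\dd x\quad\text{in (R)}.
\]

\begin{lem}\label{lem:cons}
There is $0\le\eta\le Kh$ such that $AW\ge g-\eta$ at all sites, and such that at each site either $AW\le g+\eta$ or $W\le1+\eta$.
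\end{lem}

\begin{proof}
Let $x\ge h$. If $a_j>0$, the second difference quotient of $w(\cdot,j)$ at $x$ is the mean of $w''$ under the triangular density on $[x-h,x+h]$. If $a_j=0$, the one-sided difference quotient is the mean of $w'$ over an adjacent cell. In either case all terms of lower order are $K$-Lipschitz, by Lemma \ref{lem:apriori}. So the difference operator applied to $w$ at $x$ is within $Kh$ of a mean of $\cL w(\cdot,j)$ over $[x-h,x+h]$. By \eqref{eq:Lw}, it is at most $Kh$, and it is at least $-Kh$ if $x+h\le b_j^*$. We take $x=\ell h$ in (B), and we average over $x\in[(\ell-1)h,\ell h]$ in (R) when $\ell\ge2$. If $(\ell+1)h>b_j^*$, then $W(\ell,j)\le1+Kh$. This proves the claim, apart from the effect of \eqref{eq:bc}.

At the level $L$, replacing $W(L+1,j)$ by $1$ changes $\cL_hW$ by at most $Kh^{-2}/(Lh)\le Kh$. In (B) the lower boundary value is exact whenever $\alpha_j^->0$. In (R) the partial sums of $W$ are the values $V(\ell h,j)$. So by \eqref{eq:sum}, $h\cL_hW(1,j)$ is the central difference approximation of $\cL V(h,j)=0$. By Lemma \ref{lem:apriori}(ii)--(iv), its absolute value is at most $Kh^2$.
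\end{proof}

Lemma \ref{lem:cons} says that $W$ nearly solves an obstacle problem with obstacle $1$. For real $m\ge1$, our auxiliary problem is the penalized equation
\begin{equation}\label{eq:pen}
Av=g+\delta v^{1-m}.
\end{equation}

\begin{prop}\label{prop:pen}
Equation \eqref{eq:pen} has a unique positive solution $v_m$. It satisfies $1\le v_m\le v_1\le K$, it is continuously differentiable in $m$, and each $v_m(\cdot,j)$ is non-increasing.
\end{prop}

\begin{proof}
We have $v_1=A^{-1}(g+\delta)$. Thus $v_1\ge1$ by \eqref{eq:sub}, and $v_1\le W+A^{-1}(\eta\one+\delta)\le K$ by Lemmas \ref{lem:A} and \ref{lem:cons}. For $c=(m-1)\|\delta\|$, the map $v\mapsto(A+cI)^{-1}(g+\delta v^{1-m}+cv)$ is increasing and preserves the order interval $[\one,v_1]$. So it has a fixed point there. Uniqueness follows by applying \eqref{eq:MP} to the difference of two solutions. The Jacobian of \eqref{eq:pen} is an M-matrix, so the implicit function theorem gives differentiability.

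In (B) we have $A(\phi\one)\ge g+\delta$, whence $v_m\le v_1\le\phi$. In both problems the boundary values \eqref{eq:bc} therefore satisfy the hypotheses of Lemma \ref{lem:mono}, and the last claim follows.
\end{proof}

Fix a number $K_0\ge2$ of the form $K$ that bounds $\|A^{-1}\|$, $\|\delta\|$ and $\|v_1\|$. Let $\Lambda$ be an integer with $e^{\Lambda/3}\ge100K_0^4$. In the rest of this section all exponents lie in $[1,e^{\Lambda/3}]$. Then
\begin{equation}\label{eq:tail}
K_0^4e^{-\Lambda}\le\frac1{100m^2},\qquad\text{and}\qquad \delta v_m^{1-m}\le K_0^2e^{-\Lambda}\ \text{ wherever }m\log v_m\ge\Lambda.
\end{equation}

\begin{lem}\label{lem:path}
\begin{enumerate}
\item[(i)] If $m\le m'$, then $m'\|\log v_m-\log v_{m'}\|\le(\Lambda+1)(m'/m-1)$.
\item[(ii)] If $m\ge\Lambda$, then $|v_m(\ell,j)-w(\ell h,j)|\le K(h+\Lambda/m)$ at all sites.
\end{enumerate}
\end{lem}

\begin{proof}
Write $v=v_m$ and $M:=A+\mathrm{diag}(\delta(m-1)v^{-m})$. Equation \eqref{eq:pen} and its derivative in $m$ give
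\[
Mv\ge m\delta v^{1-m},\qquad M(-\partial_mv)=\delta v^{1-m}\log v.
\]
Split the sites according to whether $m\log v\le\Lambda$. By \eqref{eq:tail},
\[
0\le M(-\partial_mv)\le\Lambda m^{-2}Mv+K_0^3e^{-\Lambda}\one.
\]
Since $0\le M^{-1}\le A^{-1}$ and $v\ge1$, we obtain $0\le-\partial_m\log v\le(\Lambda+1)m^{-2}$. Integration proves (i).

For (ii), consider
\[
u_1:=(1+\eta)v+\eta\chi-W,\qquad u_2:=e^{\Lambda/m}(W+\eta\chi)+K_0^2e^{-\Lambda}\chi-v.
\]
Where $W\le1+\eta$ we have $u_1\ge0$, and elsewhere $Au_1\ge0$ by Lemma \ref{lem:cons}. Where $m\log v\le\Lambda$ we have $u_2\ge0$, and elsewhere $Au_2\ge0$ by Lemma \ref{lem:cons} and \eqref{eq:tail}. By \eqref{eq:MP}, both vectors are non-negative. As $|W(\ell,j)-w(\ell h,j)|\le Kh$, this proves (ii).
\end{proof}

We next introduce the short descriptions on which the algorithm works. Let $H:=5(\Lambda+1)$. A \emph{staircase} is a list of integers $\ell_{j,t}\in\{0,\dots,L\}$, where $j\in\bE$ and $1\le t\le H$. With $\nu(\ell,j):=\#\{t:\ell\le\ell_{j,t}\}$, we identify it with the function
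\[
z:=\nu/5\ \text{ where }\nu<H,\qquad z:=\infty\ \text{ where }\nu=H.
\]
We call the staircase \emph{$m$-accurate} if $|z-m\log v_m|\le1/2$ where $z<\infty$, and $m\log v_m\ge\Lambda$ where $z=\infty$. Linearizing \eqref{eq:pen} at $e^{z/m}$ leads to the system
\begin{equation}\label{eq:newton}
\Big(A+\mathrm{diag}\big(\delta(m-1)e^{-z}\big)\Big)f=g+\delta m\,e^{-z+z/m},
\end{equation}
where both exponentials are read as zero if $z=\infty$.

The next two lemmas show that solving \eqref{eq:newton} gains more accuracy than is lost by returning to a staircase.

\begin{lem}\label{lem:newton}
If $z$ is $m$-accurate, then the solution of \eqref{eq:newton} satisfies $(1-0.22/m)v_m\le f\le v_m$. In particular, $m\|\log f-\log v_m\|\le1/4$.
\end{lem}

\begin{proof}
Let $M$ be the matrix in \eqref{eq:newton} and let $v=v_m$. At a site with $z<\infty$, put $y:=e^{z/m}$ and $s:=\log(v/y)$, so that $|s|\le1/(2m)$. Substituting \eqref{eq:pen} gives
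\[
M(v-f)=\delta y^{1-m}\Psi(s),\qquad Mv=g+\delta y^{1-m}\big(m+\Psi(s)\big),
\]
where $\Psi(s):=e^{-(m-1)s}+(m-1)e^s-m$. We have $\Psi(0)=\Psi'(0)=0$, and $0\le\Psi''\le m^2e^{1/2}$ on $[-1/(2m),1/(2m)]$. Hence $0\le\Psi(s)\le e^{1/2}/8<0.21$.

At a site with $z=\infty$ we have $Mv\ge0$, and $M(v-f)=\delta v^{1-m}\in[0,K_0^2e^{-\Lambda}]$ by \eqref{eq:tail}. So at all sites
\[
0\le M(v-f)\le\frac{0.21}{m}Mv+K_0^2e^{-\Lambda}\one.
\]
Apply $M^{-1}$ and use \eqref{eq:tail} and $v\ge1$. The last claim follows from $-m\log(1-0.22/m)\le-\log0.78<1/4$.
\end{proof}

\begin{lem}\label{lem:compress}
Let $\zeta$ satisfy $\|\zeta-m\log v_m\|\le2/5$. Then an $m$-accurate staircase can be found by inspecting $O(n\Lambda\log L)$ entries of $\zeta$.
\end{lem}

\begin{proof}
Put $\zeta(0,j)=\infty$ and $\zeta(L+1,j)=-\infty$. For each $j$ and $t$, bisection finds $\ell_{j,t}$ with
\[
\zeta(\ell_{j,t},j)\ge\frac t5-\frac1{10}>\zeta(\ell_{j,t}+1,j).
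\]
This does not require $\zeta$ to be monotone. Since $v_m(\cdot,j)$ is non-increasing,
\[
m\log v_m(\ell,j)\ge\frac t5-\frac12\ \text{ for }\ell\le\ell_{j,t},\qquad
m\log v_m(\ell,j)\le\frac{t-1}5+\frac12\ \text{ for }\ell>\ell_{j,t}.
\]
Fix a site and write $\nu=\nu(\ell,j)$. If $\nu\ge1$, some $t\ge\nu$ has $\ell\le\ell_{j,t}$, and so $m\log v_m\ge\nu/5-1/2$. The same bound is trivial for $\nu=0$, and for $\nu=H$ it exceeds $\Lambda$. If $\nu<H$, some $t\le\nu+1$ has $\ell>\ell_{j,t}$, and so $m\log v_m\le\nu/5+1/2$.
\end{proof}

The system \eqref{eq:newton} is block tridiagonal with blocks of size $n$, and its coefficients are constant on each of at most $nH+3$ intervals of levels. Such a system can be solved without writing it down.

\begin{lem}\label{lem:cyclic}
Let $M$ be a block tridiagonal M-matrix with $L$ block rows of size $n$, where $L+1$ is a power of two, and suppose that $\|M\|,\|M^{-1}\|,\|y\|\le2^p$. Suppose that the levels are split into $P$ given intervals, on each of which the block rows of the system $Mf=y$ have constant coefficients. Suppose also that these coefficients can be approximated to any number of bits in polynomial time. Then any prescribed entry of $f$ can be computed with error at most $2^{-p}$ in time polynomial in $n$, $P$, $p$ and $\log L$.
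\end{lem}

\begin{proof}
We use cyclic reduction. In round $t$, eliminate the levels that are odd multiples of $2^{t-1}$. What remains is a block tridiagonal system on the multiples of $2^t$. Its row at the level $\ell$ is obtained from three rows of the previous round by a bounded number of additions, multiplications and inversions of $n\times n$ matrices. By induction, this row depends only on the original rows in the window $(\ell-2^t,\ell+2^t)$. Windows inside the same interval give the same row, and each junction of two intervals lies in at most two windows. Hence at most $3P$ rows have to be computed in each round.

After $O(\log L)$ rounds only the middle level remains. Given $f$ at both ends of a dyadic interval, the stored row for its midpoint gives $f$ there. So any prescribed level is reached in $O(\log L)$ further steps.

It remains to control rounding. Each reduced matrix is a Schur complement of $M$. By the facts on M-matrices in Section \ref{sec:model}, its norm and that of its right-hand side are at most $2^p+2^{3p}$, and the inverse of each of its diagonal blocks has norm at most $2^p$. All exact intermediate quantities thus have norm $2^{O(p)}$. Each matrix operation therefore magnifies errors by at most $2^{O(p)}$, as long as they stay below $2^{-O(p)}$. The computation has depth $O(\log L)$, so a working precision of $O(p\log L+\log n)$ bits suffices.
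\end{proof}

\begin{thm}\label{thm:aux}
Let a rational phase-type model of {\rm(B)} or {\rm(R)} and a power of two $\varepsilon\le1/2$ be given. In time polynomial in $S+\log(1/\varepsilon)$ one can find a mesh $h\le\varepsilon$, an exponent $m$ and a staircase $z$ such that the solution of \eqref{eq:newton} satisfies
\[
|f(\ell,j)-w(\ell h,j)|\le\varepsilon\quad\text{at all sites},
\]
and such that $w\le1+\varepsilon$ on $[Lh,\infty)$. Within the same time bound, any entry $f(\ell,j)$ and any partial sum $h\sum_{\ell'\le\ell}f(\ell',j)$ can be computed with error at most $\varepsilon$.
\end{thm}

\begin{proof}
Choose $h$ and $\Lambda$ as above with $K(h+\Lambda e^{-\Lambda/4})\le\varepsilon$. Both $\log L$ and $\Lambda$ can be taken polynomial in $S+\log(1/\varepsilon)$. The bound on $[Lh,\infty)$ follows from Lemma \ref{lem:apriori}(i). Let
\[
m_r:=\Big(1+\frac1{20(\Lambda+1)}\Big)^r,\qquad 0\le r\le T:=6\Lambda(\Lambda+1).
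\]
Then $e^{\Lambda/4}\le m_T\le e^{\Lambda/3}$. We construct vectors $f_r$, each represented by a system to which Lemma \ref{lem:cyclic} applies, such that
\begin{equation}\label{eq:inv}
m_r\|\log f_r-\log v_{m_r}\|\le1/4.
\end{equation}
We start with $f_0=v_1$, represented by $Af_0=g+\delta$.

Suppose that $f_r$ is given. It is at least $e^{-1/4}$, so by Lemma \ref{lem:cyclic} we can compute, at any site, a number $\zeta$ within $1/50$ of $m_{r+1}\log f_r$. By \eqref{eq:inv} and Lemma \ref{lem:path}(i),
\[
\|\zeta-m_{r+1}\log v_{m_{r+1}}\|\le\frac1{50}+\frac{41}{40}\cdot\frac14+\frac1{20}<\frac25.
\]
Lemma \ref{lem:compress} produces an $m_{r+1}$-accurate staircase. Let $f_{r+1}$ be the solution of the corresponding system \eqref{eq:newton}. It satisfies \eqref{eq:inv} by Lemma \ref{lem:newton}.

Only the $nH$ integers of the staircase are passed from one step to the next, so the descriptions do not grow. In each system the matrix and the right-hand side have norm at most $K(h^{-2}+e^{\Lambda/3})$, and the inverse has norm at most $K_0$. There are $O(\Lambda^2)$ steps, each with $O(n\Lambda\log L)$ calls to Lemma \ref{lem:cyclic}. The total time is therefore polynomial. By Lemmas \ref{lem:path}(ii) and \ref{lem:newton}, $f=f_T$ has the required accuracy.

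For the partial sums, append the equations $Z(\ell,j)-Z(\ell-1,j)-hf(\ell,j)=0$ with $Z(0,j)=0$. The enlarged matrix is a block tridiagonal M-matrix with blocks of size $2n$, and its inverse has norm at most $KL$. So Lemma \ref{lem:cyclic} applies once more.
\end{proof}

\section{Complexity of the Regime-modulated Barriers}\label{sec:opt}

A uniform approximation of $w$ locates $b_i^*$ only if $w(\cdot,i)$ is not too flat to the left of $b_i^*$. We now show that the number of digits lost in this way is polynomial.

\begin{lem}\label{lem:nondeg}
For $i\in\cE$ and $0<s\le1/K$, we have $w(b_i^*-2s,i)\ge1+(s/K)^{n+4}$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:apriori}(iv) we may assume that $3s\le\min_jb_j^*$. Let $\widetilde Y$ be the chain with generator $Q$. Let $\widetilde X$ be the continuous process with drift $d_j$ and variance rate $2a_j$ while $\widetilde Y=j$, and put $\widetilde\Gamma_t:=\int_0^t\delta_{\widetilde Y_u}\dd u$. In each state, $\widetilde X$ is a non-degenerate Brownian motion with drift or a non-zero drift. Its occupation measure is thus absolutely continuous, and It\^o's formula applies to functions with the regularity in Lemma \ref{lem:apriori}(ii). By \eqref{eq:Lw}, the bounded process $e^{-\widetilde\Gamma}w(\widetilde X,\widetilde Y)$ is a supermartingale until $\widetilde X$ hits zero. It is a martingale if it is also stopped at
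\[
\tau:=\inf\{t\ge0:\widetilde X_t\ge b^*_{\widetilde Y_t}\}.
\]
Since $\widetilde\Gamma_\infty=\infty$, discounted quantities vanish at infinite times.

Suppose that $\widetilde Y_0\in\cE$, and let $\varrho$ be the first time at which $\widetilde Y$ jumps or $|\widetilde X-\widetilde X_0|=s/2$. Doob's inequality gives $\Pp(\varrho\ge s^2/K)\ge1/2$, and therefore
\begin{equation}\label{eq:short}
1-\E\big[e^{-\widetilde\Gamma_\varrho}\big]\ge s^2/K.
\end{equation}

We first claim that
\begin{equation}\label{eq:drop}
w(0,j)-w(s,j)\ge(s/K)^{n+2}\qquad\text{unless $j$ is an up-phase}.
\end{equation}
In (R) this follows from Lemma \ref{lem:apriori}(ii) and (iii). In (B), let $j\in\cE$ and start at $(s/2,j)$. The martingale property at $\varrho$, the bound $w\le\phi$ and \eqref{eq:short} give $w(s,j)\le w(s/2,j)\le\phi-s^2/K$. If $j$ is a down-phase leading to the regime $l$, it follows that
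\[
w(s,j)=\E[w(s-\Theta_j,l)]\le\phi-\Pp(\Theta_j\le s/2)\,s^2/K.
\]
There is a path of at most $n$ transitions from $j$ to $l$. Each of them occurs within the time $s/(2n)$ with probability at least $s/K$. This proves \eqref{eq:drop}.

Now start at $(x,i)$ with $x:=b_i^*-s$. Let $\tau_s$ be the first time at which $\widetilde X=s$, and put $\theta:=\tau\wedge\tau_s$ and $\pi:=\E[e^{-\widetilde\Gamma_{\tau_s}};\tau_s<\tau]$. Since $w=1$ at the time $\tau$,
\[
1\le w(x,i)=\E\big[e^{-\widetilde\Gamma_\theta}w(\widetilde X_\theta,\widetilde Y_\theta)\big]\le\E\big[e^{-\widetilde\Gamma_\theta}\big]+K\pi.
\]
As $\theta\ge\varrho$, \eqref{eq:short} yields $\pi\ge s^2/K$. The supermartingale property for the shifted process $\widetilde X-s$ gives
\[
w(x-s,i)\ge\E\big[e^{-\widetilde\Gamma_\theta}w(\widetilde X_\theta-s,\widetilde Y_\theta)\big].
\]
The level $s$ is reached from above, and almost surely not at a jump time of $\widetilde Y$. So $\widetilde Y_{\tau_s}$ is almost surely not an up-phase. Subtract the expression for $w(x,i)$, using \eqref{eq:drop} on $\{\tau_s<\tau\}$ and the monotonicity of $w$ elsewhere. This gives $w(x-s,i)-w(x,i)\ge\pi(s/K)^{n+2}$, and the lemma follows.
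\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose powers of two $s\le2^{-k}/K$ and $\varepsilon\le(s/K)^{n+4}/6$, the second bound being that of Lemma \ref{lem:nondeg}. We can do so with $\log(1/\varepsilon)$ polynomial in $S+k$. By Theorem \ref{thm:aux} we can compute, at any site, a number $\widetilde w(\ell,j)$ within $2\varepsilon$ of $w(\ell h,j)$.

Fix $i\in\cE$, and put $\widetilde w(0,i)=\infty$ and $\widetilde w(L+1,i)=-\infty$. Bisection finds $\ell\in\{0,\dots,L\}$ with
\[
\widetilde w(\ell,i)\ge1+3\varepsilon>\widetilde w(\ell+1,i).
\]
Either $\ell=0$ or $w(\ell h,i)>1$, so $\ell h<b_i^*$. Also $w((\ell+1)h,i)<1+5\varepsilon$, where for $\ell=L$ we use the bound on $[Lh,\infty)$. By Lemma \ref{lem:nondeg}, $(\ell+1)h>b_i^*-2s$. Hence $|\ell h-b_i^*|\le3s\le2^{-k}$.

For the value function, $s$ lies below all barriers, so $\cL V(s,\cdot)=0$. This reads
\[
V(s,\cdot)=(\Delta-Q)^{-1}\big(a_jw'(s,j)+d_jw(s,j)\big)_{j\in\bE}.
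\]
The points $s$ and $2s$ are multiples of $h$. Replace $w$ by $\widetilde w$, and $w'$ by the difference quotient of $\widetilde w$ between these points. This gives $V(s,\cdot)$ with error at most $K(s+\varepsilon/s)\le Ks$. Since $x_0\le K\le Lh$, we also have
\[
\Big|V(x_0,i)-V(s,i)-h\sum_{1\le\ell\le x_0/h}f(\ell,i)\Big|\le Ks,
\]
and the sum is computed by Theorem \ref{thm:aux}. The total error is at most $Ks\le2^{-k}$.
\end{proof}

We turn to constant switching costs. A constant is a limit of Erlang laws, but the construction below needs exponentially small relative fluctuations, and hence exponentially many phases.

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Given positive integers $c_1,\dots,c_p$ and $C$, let $\Sigma:=\sum_rc_r\xi_r$, where the $\xi_r$ are independent fair bits. Computing $2^p\Pp(\Sigma>C)$ amounts to counting knapsack solutions, which is \#P-hard; see \cite{DF}. By binary search, it suffices to decide whether $2^p\Pp(\Sigma>C)\ge\nu$ for a given $\nu\in\{1,\dots,2^p\}$. Put
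\[
\phi:=1+\frac{2^p}{\nu-1/2},\qquad\varepsilon:=2^{-p-3},\qquad\gamma:=\frac{\varepsilon}{4p\phi},\qquad G(x):=1+(\phi-1)\Pp(\Sigma\ge x).
\]
If the answer is yes, then $G\ge2+4\varepsilon$ on $(-\infty,C+1]$. If it is no, then $G\le2-4\varepsilon$ on $(C,\infty)$.

The regimes are $0$ and the pairs $(r,\xi)$ with $1\le r\le p$ and $\xi\in\{0,1\}$. We call $r$ the layer of $(r,\xi)$, and regard the regime $0$ as layer $0$. In every regime the discount rate is $1$, the drift is $-\gamma$, and standard exponential jumps arrive at rate $\gamma$. From layer $r<p$ the chain moves to $(r+1,0)$ or $(r+1,1)$ with equal probabilities, and the move to $(r+1,\xi)$ costs $c_{r+1}\xi$. The total rate of these moves is $\lambda_0=1$ in layer $0$, and $\lambda_r=1/\gamma$ for $0<r<p$. The two regimes of layer $p$ switch into each other at rate $\lambda_p=1$ and at no cost. This model has polynomial binary length.

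By symmetry, the marginal value depends only on the layer. Call it $w_r$, and put
\[
\omega_r(x):=\E[w_{r+1}(x-c_{r+1}\xi_{r+1})]\quad(r<p),\qquad\omega_p:=w_p.
\]
These functions are continuous and non-increasing, take values in $[1,\phi]$, and equal $\phi$ on $(-\infty,0]$. The term of $\cG w_r$ due to upward jumps lies in $[-\gamma\phi,0]$. So \eqref{eq:Gw} implies
\begin{align}
(1+\lambda_r)w_r&\ge\lambda_r\omega_r-\gamma\phi&&\text{on }(0,\infty),\label{eq:low}\\
\gamma w_r'&\le\lambda_r\omega_r-(1+\lambda_r)w_r&&\text{a.e.\ on }(0,b_r^*).\label{eq:up}
\end{align}
For $r=p$, \eqref{eq:up} gives $\gamma w_p'\le-1$, so that $w_p=1$ on $[\gamma\phi,\infty)$. For $0<r<p$ we claim that
\begin{equation}\label{eq:layer}
\omega_r(x)-2\gamma\phi\le w_r(x)\le\omega_r(x-\gamma)+\gamma\phi,\qquad x\in\mathbb R.
\end{equation}
The lower bound follows from \eqref{eq:low}. The upper bound is trivial if $x\le\gamma$ or $x\ge b_r^*$. Otherwise, integrating \eqref{eq:up} over $(x-\gamma,x)$ gives $-\gamma\phi\le\omega_r(x-\gamma)-w_r(x)$. Iterating \eqref{eq:layer}, and using $p\gamma\phi=\varepsilon/4$, we find that
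\[
G(x)-\varepsilon/2\le\omega_0(x)\le G(x-\varepsilon/4)+\varepsilon/4.
\]

If the answer is yes, \eqref{eq:low} gives $2w_0(C+1)\ge2+3\varepsilon$, and so $b_0^*>C+1$. If it is no, then $\omega_0\le2-3\varepsilon$ on $[C+1/4,\infty)$. By \eqref{eq:up}, $\gamma w_0'\le-3\varepsilon$ between $C+1/4$ and $b_0^*$, and so
\[
b_0^*\le C+\frac14+\frac{\gamma\phi}{3\varepsilon}\le C+\frac13.
\]
An approximation of $b_0^*$ with error at most $1/4$ distinguishes the two cases.
\end{proof}

\begin{rem}\label{rem:slow}
The recursive iteration in \cite[Section 4]{WYY} does not yield Theorem \ref{thm:main}, even for two regimes. Take two identical regimes with drift $-1$, exponential upward jumps and no Gaussian part, which switch at rate $\lambda$ and at no cost. Then $V$ does not depend on $\lambda$, and $I:=\int_0^\infty(w-1)\dd x>0$. The iteration starts from a function of slope one. Let $w_r$ be the derivative of its $r$-th iterate, and let $I_r:=\int_0^\infty(w_r-1)\dd x$. Differentiating the equation in \cite[Lemma 3.6]{WYY} gives $w_r'\le\lambda(w_{r-1}-w_r)$ below the $r$-th barrier. Integration gives $I_r\le I_{r-1}+(\phi-1)/\lambda$. The uniform error of the $r$-th iterate is at least $(I-I_r)/2$. So at least $\lambda I/(2(\phi-1))$ iterations are needed to bring it down to $I/4$, whereas an integer $\lambda$ has only $O(\log\lambda)$ digits.
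\end{rem}

\end{document}
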